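# The Exact Power of Failure Trace Testing in the Limit for Finite-State Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model checking inspects the states of a system, while testing sees only its responses. We determine which properties failure trace testing can decide when tests are repeated indefinitely and the verdict has to be correct in the limit, with probability one. The black box is any finite labelled transition system without internal actions. It can be reset but not copied, and it is unaffected by offers that it refuses. It resolves nondeterminism at random, with unknown probabilities that may vary but stay above some unknown positive bound.

Call two processes *tied* if, for every $k$, the $k$-state randomized tests that observe ready sets succeed on them with probabilities that agree up to a constant factor. We show that a property, and in particular a CTL formula, is testable if and only if it does not separate tied processes. The main step joins any two tied processes by a finite chain in which neighbours can be given exactly the same observable behaviour. Being tied is decidable and lies strictly between bisimilarity and ready trace equivalence. A single algorithm identifies the class of every such black box in the limit.

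**Keywords:** model-based testing, failure trace, ready trace, fair testing, computation tree logic, identification in the limit

## 1 Introduction

A system can be verified from the inside or from the outside. Model checking works from the inside, evaluating a formula on the states of the system. Testing works from the outside, offering actions and recording what happens. Anyone who has a logical specification but only a black box needs to know how much of the specification experiments can establish.

Bruda, Singh, Uddin, Zhang, and Zuo [5] consider this question for computation tree logic (CTL) and failure trace testing. They state that every CTL formula has an equivalent test. They close by asking for incremental testing methods whose guarantees improve over time and become exact in the limit. The stated equivalence does not hold (Section 3). The closing question, however, leads to a more general problem: what can be learned by *any* strategy of repeated failure trace testing?

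We solve this problem for finite-state processes without internal actions. Some fairness is needed, since a transition that is never taken cannot be detected. We assume that each eligible transition is taken with probability at least $\delta>0$, and that refused offers do not affect the box. The tester can reset the box, but knows neither $\delta$ nor the number of states. The properties concern the transition system alone, not the probabilities.

One might expect the answer to be failure trace equivalence, but more can be observed. Frequencies reveal ready sets, and long runs reveal liveness properties. Waiting for longer and longer reveals differences that are invisible even to almost-sure success in a fixed finite-state test.

We show that one equivalence accounts for everything observable. Two processes are *tied* if randomized tests of any bounded size, which see ready sets, succeed on them with probabilities within a constant factor. The testable properties are exactly the unions of classes of tied processes, and being tied is decidable.

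The difficult half is that nothing more can be tested. Tied processes may behave differently under every choice of probabilities, so no direct indistinguishability argument applies. We instead construct a finite chain of intermediate processes in which any two neighbours behave identically for suitable probabilities. A tester that is correct on all processes must give the same answer along the whole chain.

Section 2 fixes the model and Section 3 discusses earlier work. Section 4 defines ties and chains. Section 5 states and proves the characterization and applies it to CTL, and Section 6 concludes. The name Proposition is reserved for known results.

## 2 Preliminaries

### 2.1 Processes and Temporal Logic

Fix a finite, nonempty set $A$ of actions. A *process* is a finite labelled transition system over $A$, without internal actions, together with an initial state. We write processes using $\mathrm{stop}$, prefix $a;p$, and choice $\Box$, and we omit trailing occurrences of $\mathrm{stop}$.

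The *ready set* $\mathrm{init}(s)$ consists of the actions enabled in state $s$. A path $s_0\xrightarrow{a_1}\cdots\xrightarrow{a_k}s_k$ from the initial state has the *ready trace* $\mathrm{init}(s_0)\,a_1\cdots a_k\,\mathrm{init}(s_k)$. A *functional bisimulation* from $p$ to $q$ is a map between their states that preserves the initial state and whose graph is a bisimulation.

CTL has its standard semantics [3]. The propositions true in $s$ are the members of $\mathrm{init}(s)$, and deadlocked states are given a loop for this purpose.

### 2.2 Failure Trace Testing in the Limit

In failure trace testing [19] a set $X\subseteq A$ is *offered* to the process. If $X$ meets the ready set, the process takes a transition with a label in $X$, and this label is observed. Otherwise the process stays where it is and the refusal signal $\theta$ is observed. A *sequential test* is a finite sequence of requirements of the forms "the offer $\{a\}$ is accepted" and "the offer $X$ is refused". It is passed if they are met in turn.

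A *scheduler* chooses at random the transition that answers an accepted offer. Its distribution may depend on that offer and on all earlier accepted offers, transitions, and resets. It may not depend on refused offers. The scheduler is *$\delta$-fair* if every eligible transition always has probability at least $\delta$, and *fair* if this holds for some $\delta>0$. It is *stationary* if it depends only on the current state and offer.

**Definition 1** (Testable properties). A *tester* is a randomized, adaptive strategy that makes offers, resets the process, and announces a verdict after each step. A set $\Phi$ of processes is *testable* if some tester has the following property: for every process $p$ and every fair scheduler, with probability one all but finitely many verdicts state correctly whether $p\in\Phi$.

Testers need not be computable or have finite memory.

### 2.3 Markov Chains

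**Proposition 1** [3, 14]. *Consider a Markov chain with $n$ states, a starting state, and a target set. Let $P(y)$ be the probability of the transition $y$; parallel transitions are allowed. Suppose that another random run from the same state, conditionally on its past, always takes each transition $y$ of its current state with probability between $P(y)/C$ and $CP(y)$. Then the two probabilities of reaching the target differ by a factor of at most $C^{2n}$.*

This combines two standard facts. First, the permitted distributions at a state form a polytope, so they define a finite Markov decision process. Its extreme reachability probabilities are attained by stationary choices [3, Section 10.6]. Second, make absorbing the target and the states that cannot reach it. For a stationary choice, the reachability probability is then a quotient of two sums of products of at most $n$ transition probabilities [14, Chapter 6, Lemma 3.3]. Each sum changes by a factor of at most $C^n$.

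## 3 Previous Work

The main theorem of [5] fails because may testing is monotone. Let $p=a;a$ and $p'=a;a\ \Box\ a;b$. Every successful run of a test with $p$ is also possible with $p'$. Yet $\neg\mathsf{EF}\,b$ holds only for $p$, under either conversion to Kripke structures in [5]. We use no result of that paper. Cerone and Hennessy [6] determine which recursive modal formulae correspond to a single may or must test.

Testing scenarios for the standard process equivalences are surveyed in [16]. Those that reach bisimilarity copy the process in mid-run [1, 20]. Fair testing [22] observes some liveness without copying, and is related to almost-sure success in [21].

When the probabilities are part of the process, testing characterizes trace distributions [7] and probabilistic ready traces [15]. The recovery of ready sets from refusal probabilities is also known from that setting [18]. Esparza and Grande [11] find violations of $\omega$-regular properties by restarting unknown Markov chains. Dembo and Peres [10] give general conditions for deciding statistical hypotheses in the limit, and our tester uses the enumeration method customary there. None of these works determines which properties of the underlying nondeterministic system are testable.

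Tests with very small coin biases are related to stabilization in the Markov monoid [12, 13] and to the rank policies of [2]. The bound on test size in our definition matters. For given Markov chains, it is undecidable whether one gives every word at most a constant times the probability that the other does [8].

Our construction borrows end components [9], latest appearance records [17], and the exchange of factors $uw\mapsto wu$ from symbolic dynamics [23]. Chains of elementary transformations between equivalent weighted automata appear in [4]. There the weights are given, whereas ours are chosen afresh at every link. To our knowledge the construction of chains from ties, and the resulting characterization, are new.

## 4 Two Equivalence Relations between Processes

### 4.1 Comparing Success Probabilities

Our induction changes what a test is allowed to see. We therefore make the visible part of a process explicit.

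**Definition 2** (Systems). A *skeleton* is a finite directed multigraph whose edges are labelled by actions. A *move* is a pair $(v,a)$ such that some $a$-edge leaves the node $v$.

A *system* over the skeleton has a finite set $H_v$ of *hidden values* for each node $v$, and a relation $R_e\subseteq H_v\times H_{v'}$ for each edge $e$ from $v$ to $v'$. Its states are the pairs $(v,t)$ with $t\in H_v$. It has a transition $(v,t)\xrightarrow{e}(v',t')$ whenever $(t,t')\in R_e$. Every state must have a transition for every move at its node.

Replacing edges by their labels turns each state of a system into a process. Conversely, every process is a system over the *ready skeleton*. This has the subsets of $A$ as nodes, and an $a$-edge from $X$ to $Y$ whenever $a\in X$. The hidden values at $X$ are the states with ready set $X$.

**Definition 3** (Coin tests and ties). A *coin test* over a skeleton has finitely many control states, one of them initial. Two of them are the terminal states $\mathrm{pass}$ and $\mathrm{stop}$. Each of the others is located at a node $v$ and does one of two things:

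1. It draws the next control state from a fixed distribution.
2. It plays a move $(v,a)$, and selects the next control state according to the edge taken.

The next control state is terminal or is located at the node then reached. The *size* of the test is its number of control states.

Let $\Pr(\sigma,T)$ be the probability that $T$ reaches $\mathrm{pass}$ from the system state $\sigma$, when the transitions for each move are chosen uniformly. It is zero if $T$ starts at a different node. States $\sigma,\sigma'$ over the same skeleton are *tied*, written $\sigma\asymp\sigma'$, if for every $k$ there is $c\geq1$ such that
$$c^{-1}\Pr(\sigma,T)\leq\Pr(\sigma',T)\leq c\,\Pr(\sigma,T)$$
for all coin tests $T$ of size at most $k$. For processes we use the ready skeleton.

The uniform choice is immaterial. Proposition 1, applied to pairs of a control state and a system state, gives:

**(R)** Replacing the uniform choice by any $\delta$-fair choice changes the success probability of a test of size at most $k$ by a factor bounded in terms of $k$, $\delta$, and the system.

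In particular, this bound does not depend on the biases of the coins.

**Example 1** (A coffee machine that may never warm up). Let $p$ start in the state *cold*, with
$$\begin{aligned}
\mathit{cold}&=\mathrm{wait};\mathit{cold}\ \Box\ \mathrm{wait};\mathit{hot}\ \Box\ \mathrm{pour};\mathrm{water},\\
\mathit{hot}&=\mathrm{wait};\mathit{hot}\ \Box\ \mathrm{pour};\mathrm{coffee}.
\end{aligned}$$
Obtain $q$ by adding a wait transition from *cold* to the new state
$$\mathit{broken}=\mathrm{wait};\mathit{broken}\ \Box\ \mathrm{pour};\mathrm{water}.$$
Corresponding states of $p$ and $q$ have the same ready traces.

The two machines also pass the same coin tests with probability one. Indeed, a test fails with positive probability exactly when it can reach a *hopeless* configuration, from which $\mathrm{pass}$ is unreachable. Only a hopeless configuration with *broken* needs attention. If the test can still pour, it reaches a hopeless configuration that is also reachable in $p$. Otherwise the same control state is reachable and hopeless with *cold*.

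Nevertheless $p\not\asymp q$. Let a test pour with probability $\eta$ in each round and wait otherwise, and let it pass if pouring enables water. It succeeds with probability at most $2\eta$ on $p$ and at least $(1-\eta)/3$ on $q$.

### 4.2 Chains of Indistinguishable Processes

**Definition 4** (Links and chains). A *weighting* assigns positive rational probabilities, with sum one, to the transitions of each state and move. From a given state, it gives each path of the skeleton a probability: that of following the path when its actions are played. Two processes are *linked* if they have weightings that give every ready trace the same probability. They are *chained*, written $p\approx q$, if a finite sequence of links joins them.

A *finite-memory weighting* may also depend on the state of a finite deterministic automaton that reads the transitions taken. Two states at the same node of a skeleton *match* if their systems have finite-memory weightings that give every path the same probability from these states.

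**Lemma 2.**

1. *If there is a functional bisimulation from $p$ to $q$, then $p$ and $q$ are linked.*
2. *Matching states are tied, and their processes are chained. In particular, $p\approx q$ implies $p\asymp q$.*

*Proof.* For Item 1, take any weighting of $q$. At each state of $p$, divide the probability of each transition of the image state equally among the transitions mapped to it.

For Item 2, path probabilities determine the success probability of every coin test. Finite-memory weightings are fair, so (R) shows that the states are tied. Now form the product of each system with its automaton. Each product has an ordinary weighting and a functional bisimulation to the original process. Since a path of the skeleton determines its ready trace, the two products are linked. Finally, linked processes match and $\asymp$ is transitive. ∎

**Example 2** (One link is not enough). For distinct actions $a,b,c,x,y$ let
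$$p=c;(a;x\ \Box\ b;x)\ \Box\ c;(a;y\ \Box\ b;y),\qquad q=p\ \Box\ c;(a;x\ \Box\ b;y).$$
These processes have the same finite set of ready traces. Success probabilities are nonnegative linear combinations of ready trace probabilities, so $p\asymp q$. However, they are not linked. In $p$, the action $x$ is as likely to be enabled after $ca$ as after $cb$. In $q$ it is always more likely after $ca$.

## 5 Testability Is Equivalent to Invariance under Ties

**Theorem 3.** *In the model of Section 2, the following are equivalent for processes $p$ and $q$:*

1. *No testable property separates $p$ from $q$.*
2. *$p\asymp q$.*
3. *$p\approx q$.*

*This relation is decidable. A property is testable if and only if it is closed under $\asymp$. If such a property is also decidable, as CTL formulae are, then its tester can be an algorithm. The testable properties remain the same if only fair stationary schedulers with rational probabilities are admitted.*

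*Proof.* Lemmata 2 and 5 show that $\asymp$ and $\approx$ coincide and are decidable. By Lemma 4, a property that is testable against the restricted schedulers is closed under $\approx$.

Conversely, let $\Phi$ be closed under $\asymp$. Run the tester of Lemma 11 and announce whether its latest guess belongs to $\Phi$. This tests $\Phi$ against all fair schedulers. In particular every class of $\asymp$ is testable, so Items 1 and 2 are equivalent. ∎

The lemmata are proved in the next three subsections.

### 5.1 From Chains to Equal Verdicts

**Lemma 4.** *A property that is testable against fair stationary schedulers with rational probabilities is closed under $\approx$.*

*Proof.* It suffices to consider one link. Turn each of its two weightings into a scheduler as follows. On an accepted offer $X$ in state $s$, choose an action uniformly from $X\cap\mathrm{init}(s)$, and then apply the weighting.

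Given the offer and the ready trace since the last reset, the response and the next ready set have the same joint law in both processes. By induction on the number of steps, the verdicts of any tester have the same law in both. Their almost-sure limits therefore agree. ∎

### 5.2 From Ties to Chains

**Lemma 5.** *Tied processes are chained, and it is decidable whether two processes are tied.*

We remove hidden values one at a time. The systems in this subsection have a *root* node with two distinguished hidden values $\alpha\neq\beta$. We write $N_\alpha$ and $N_\beta$ for the corresponding states of a system $N$, and for their processes. We call $N$ *tied* if these two states are tied over the skeleton of $N$.

**Lemma 6.** *Let $n\geq2$, and let $N$ have at most $n$ hidden values at each node. One can compute a system $N'$ such that:*

1. *$N_\alpha\approx N'_\alpha$ and $N_\beta\approx N'_\beta$.*
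2. *If $N$ is tied then $N'$ is tied.*
3. *Each node of $N'$ is either early or late. The root is early, early nodes have the hidden set $\{\alpha,\beta\}$, and edges between early nodes carry the identity. Late nodes have fewer than $n$ hidden values and no edges to early nodes.*

*Proof of Lemma 5.* Processes with different initial ready sets are not tied. Otherwise let $N$ be the disjoint union of $p$ and $q$ over the ready skeleton, with their initial states as $\alpha$ and $\beta$. Let $n$ be the size of its largest hidden set. Apply Lemma 6 with the bounds $n,n-1,\dots,2$.

In the last system, late nodes have at most one hidden value. Consider the following decidable condition: every edge from a reachable early node to a late node is available to both of $\alpha,\beta$ or to neither.

If the condition holds, exchanging $\alpha$ and $\beta$ at early nodes is an isomorphism between the reachable parts of the two processes. Hence $p\approx q$ by Item 1, and so $p\asymp q$.

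If it fails, some path is possible from exactly one of the two root states. The test that follows this path shows that the last system is not tied. Hence $p\not\asymp q$ by Item 2. ∎

The idea behind Lemma 6 is to divide runs into blocks whose effect factors through fewer than $n$ values, and to postpone hidden choices until a block ends. The obstacle is that, within a block, the conditional distribution of the hidden value may take infinitely many values. We overcome it by adding further ways of ending a block. We must then show that seeing these additions does not let a test break a tie.

#### The construction

Delete all edges with empty relations and all nodes with empty hidden sets. This affects neither processes nor ties. Relations are composed from left to right.

The *rank* of a relation $r\subseteq S\times H$ is the least size of a set $K$ such that $r=uw$ for some $u\subseteq S\times K$ and $w\subseteq K\times H$. The rank of a product is at most that of each factor. A relation of rank $n$ between sets of size at most $n$ has $n$ nonempty rows and $n$ nonempty, pairwise distinct columns.

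For each relation $r$ of rank less than $n$ between hidden sets, fix a minimal factorization $r=u_rw_r$ through a set $K_r$. By minimality, $w_r$ has no empty row.

A *position* is a pair $z=(v,m_z)$, where $m_z\subseteq S_z\times H_v$ for some hidden set $S_z$, and $m_z$ either is the identity or has rank $n$. It records the effect of the current block. An edge $e$ from $v$ to $v'$ is *inner* at $z$ if $m_zR_e$ has rank $n$, and it then leads to the position $(v',m_zR_e)$. Otherwise it is a *cut*. We use two facts repeatedly.

**(F1)** The relation of an inner edge has no empty row or column.

**(F2)** A set of pairs $(z,t)$ that is strongly connected by inner transitions contains at most one pair for each position.

The first holds because the relation has rank $n$. For the second, along an inner transition $(z,t)\to(z',t')$ the column of $t$ in $m_z$ is contained in the column of $t'$ in $m_{z'}$. This column is therefore constant on the set, and it determines $t$ at each position.

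A *position move* is a pair $(z,a)$, where $a$ is playable at the node of $z$. A *region* is a nonempty set $E$ of position moves whose inner edges strongly connect the positions occurring in $E$ and lead to no other position. The *$E$-walk* is the Markov chain on pairs $(z,t)$ that chooses uniformly a move of $E$ at $z$, then chooses uniformly a transition, and halts on a cut. Let $Z_E(z)$ be the set of values $t$ for which $(z,t)$ is recurrent.

By (F1) and (F2), every recurrent class of pairs meets every position of $E$ exactly once. Thus $|Z_E(z)|$ is the number of these classes. Call $E$ *leaky* if this number lies strictly between $0$ and $n$.

Call a move *rigid* if all its edges are inner and carry bijections. If $E$ has $n$ recurrent classes, then its moves are rigid. Indeed, every pair is then recurrent, so there are no cuts, and each edge maps the representative of a class to the representative of the same class.

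We now define four kinds of system.

**The system $B$.** Its nodes are triples $x=(z,\ell,w)$, where:

- $z$ is a position;
- $\ell$ is a list of position moves without repetitions;
- $w$ is a relation into $S_z$, either some $w_r$ or the inclusion $w_0$ of $\{\alpha,\beta\}$ in the hidden set of the root $v_0$ of $N$.

We regard $w_0$ as distinct from every $w_r$. The hidden set at $x$ is that of the node of $z$. The root is $((v_0,\mathrm{id}),\varepsilon,w_0)$, where $\varepsilon$ is the empty list. Only the nodes reachable from it in the skeleton are kept.

For a move $(x,a)$, obtain $\ell'$ from $\ell$ by moving or adding $(z,a)$ to the end. If the entries of some suffix of $\ell'$ form a leaky region, we call $(x,a)$ an *alarm*. The shortest such suffix gives its region $E$. Each $a$-edge $e$ of $N$ at $z$ contributes the following $a$-edges:

- If $e$ is a cut, it gives a cut with relation $R_e$.
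- If $e$ is inner and leads to $z'$, it gives an inner edge with relation $R_e$. Its target is $(z',\varepsilon,w)$ at an alarm, and $(z',\ell',w)$ otherwise.
- At an alarm, an inner $e$ also gives a cut, called a *split*. Its relation is $R_e$ restricted to targets in $Z_E(z')$.

The *product* of a cut with relation $R$ is $r=m_zR$. It has rank less than $n$; for a split this is because it has an empty column. The cut leads to $((v',\mathrm{id}),\varepsilon,w_r)$, where $v'$ is the node of $N$ reached. A *block* starts at the beginning of a run or after a cut, and ends with the next cut, if there is one.

Forgetting $m_z$, $\ell$, and $w$ is a functional bisimulation from $B$ to $N$.

**The system $B^+$.** It differs from $B$ only at alarms. For positions $z',z''$ of the region $E$ of an alarm, let $D(z',z'')$ relate $t$ to $t''$ when the $E$-walk can go from $(z',t)$ to $(z'',t'')$ in zero or more steps. There is an inner path from $z'$ to $z''$ in $E$, and every such path takes $m_{z'}$ to $m_{z''}$. Hence
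$$m_{z'}D(z',z'')=m_{z''}.\tag{1}$$

For each inner edge $e$ of the alarm, leading to $z'$, make two changes:

- Give its split the relation $R_eD(z',z')$, restricted to targets in $Z_E(z')$.
- For every cut $g$ of a move $(z'',b)\in E$, add to the alarm a cut with relation $R_eD(z',z'')R_g$. Call it a *ghost* of $g$.

By (1), each split keeps its product and target, and a ghost has the same product and target as the cut $g$ at $z''$.

**The systems $L(B)$ and $L(B^+)$.** For $C\in\{B,B^+\}$, the system $L(C)$ has the skeleton of $C$ and the hidden set $S_z$ at $(z,\ell,w)$. Inner edges carry the identity, and cuts carry their products. Thus $L(C)$ keeps the hidden value from the start of a block until the block ends.

**The system $N'$.** It has the skeleton of $B$. Its hidden set at $(z,\ell,w)$ is the source set of $w$, that is, $K_r$ for $w=w_r$ and $\{\alpha,\beta\}$ for $w=w_0$. Inner edges carry the identity, and a cut with product $r$ carries $wu_r$. The early nodes are those with $w=w_0$.

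Since $m_z$ and $w$ have no empty rows, every state of $L(C)$ and of $N'$ has a transition for every move.

#### Postponing the hidden choices

An *end component* of $C\in\{B,B^+\}$ is a nonempty set $Y$ of triples $(x,t,a)$, each consisting of a state and a playable action, with two properties. All transitions of these triples are inner and lead to states occurring in $Y$. Moreover, these transitions strongly connect the states of $Y$.

**Lemma 7.** *Every move that occurs in an end component of $B$ or $B^+$ is rigid.*

*Proof.* By (F2), an end component $Y$ has a single hidden value $t_z$ for each of its positions $z$. Let $E$ be its set of position moves. By (F1), every inner edge of a move of $Y$ is taken by a transition of $Y$. Hence $E$ is a region. For the same reason, in every region $E'\subseteq E$ the pairs $(z,t_z)$ form a recurrent class of the $E'$-walk.

Suppose that a triple of $Y$ is an alarm, with region $E'$. This triple lies on a cycle in $Y$, and it empties the list. Going around the cycle shows that its updated list contains only moves of $E$, so $E'\subseteq E$. Its inner transitions therefore end in values $t_{z'}\in Z_{E'}(z')$. But then the triple can also take a split, contrary to the definition of $Y$.

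Thus $Y$ has no alarm. After a cycle through all its triples, $E$ is a suffix of the list, so $E$ is not leaky. Since $E$ has a recurrent class, it has $n$ of them. Its moves are therefore rigid, and without alarms they acquire no extra edges in $B$ or $B^+$. ∎

**Lemma 8.** *Let $\gamma\in\{\alpha,\beta\}$. For $C\in\{B,B^+\}$, the states $C_\gamma$ and $L(C)_\gamma$ match. The states $L(B)_\gamma$ and $N'_\gamma$ also match.*

*Proof.* We first construct a weighting of $C$ under which only finitely many conditional distributions occur within blocks.

*Heights.* Call a move *free* if it occurs in an end component. By Lemma 7, each edge of a free move lies on a cycle of edges of free moves, all carrying bijections. Repeating this cycle eventually restores every hidden value. Partition the states of $C$ into classes by mutual reachability through free moves. Then every transition of a free move stays in its class.

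Assign heights $j=0,1,\dots$ in turn. A class that has no height yet receives height $j$ if the following holds: for each of its states and each non-free move there, some transition is a cut or enters a class of height less than $j$. Fix one such transition for each state and non-free move, and call it *main*.

Every class receives a height. Otherwise each remaining class has a state and a non-free move all of whose transitions are inner and stay among the remaining classes. Take these triples together with all the free triples of the remaining classes. A bottom strongly connected component of the resulting graph is an end component. It contains a whole class, and hence a non-free move, which is a contradiction.

*The weighting of $C$.* Let $M$ be twice the largest number of transitions of a state and move. The memory holds the hidden value $s$ at the start of the block and a table $h_\pi$. The table depends only on the path $\pi$ followed in the block so far. We maintain
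$$\Pr(\pi\text{ is followed and ends in }t\mid s)=\lambda_\pi h_\pi(s,t),\tag{2}$$
where $\lambda_\pi>0$ does not depend on $s$ or $t$. The entries of $h_\pi$ are positive integers on the current relation $m_z$, and zero elsewhere. At the start of a block, $\lambda=1$ and $h$ is the identity matrix.

At a free move, all edges are equally likely. The table is permuted by the bijection of the edge taken, and $\lambda_\pi$ is divided by the number of edges.

At a non-free move, each non-main transition from $t$ has probability $1/(Mh_\pi(s,t))$. The main transition receives the remainder, which is at least $1/2$. For each edge $e$ of the move, inner or not, set
$$\lambda_{\pi e}=\lambda_\pi/M,\qquad h_{\pi e}(s,t')=M\sum_t h_\pi(s,t)\Pr(e,t'\mid\pi,s,t).$$
A non-main transition contributes exactly $1$ to this entry. A main transition contributes an integer between $1$ and $Mh_\pi(s,t)$. So (2) is maintained, and the new table has the required support.

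Let $J$ be the largest height. Within a block, an entry at a state of height $j$ is at most $(nM)^{J-j+1}$. This follows by induction on $\pi$: free moves preserve height, inner main transitions decrease it, and each entry receives at most $n$ contributions. There are thus finitely many tables, and the weighting has finite memory.

*The weighting of $L(C)$.* Put $\bar h_\pi(s)=\sum_t h_\pi(s,t)$. After $\pi$, give an inner edge $e$ from $s$, and a transition from $s$ to $t'$ along a cut $e$, the respective probabilities
$$\frac{\lambda_{\pi e}\bar h_{\pi e}(s)}{\lambda_\pi\bar h_\pi(s)}
\qquad\text{and}\qquad
\frac{\lambda_{\pi e}h_{\pi e}(s,t')}{\lambda_\pi\bar h_\pi(s)}.\tag{3}$$
By (2) these are conditional probabilities in $C$, so they sum to one for each move. They are positive exactly on the transitions of $L(C)$. They depend on $\pi$ only through its last node and its table, so the memory is finite.

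Given the starting value, each path within a block now has the same probability in $C$ and $L(C)$. So does each complete block together with the next starting value. Hence $C_\gamma$ and $L(C)_\gamma$ match.

*A second weighting of $L(B)$.* Let $U_r$ and $W_r$ be the matrices that put the uniform distribution on each nonempty row of $u_r$ and $w_r$. For a cut $e$ with product $r$, replace $h_{\pi e}(s,t')$ in (3) by
$$\bar h_{\pi e}(s)\,(U_rW_r)(s,t').$$
Supports and row sums are unchanged, so this is again a finite-memory weighting. A cut now draws $k'\in K_r$ using $U_r$, and then draws the next starting value using $W_r$.

Consider a block whose nodes carry $w$, and let $W$ be the corresponding matrix, the inclusion matrix when $w=w_0$. Condition on the preceding draw $k$, taking $k=\gamma$ in the first block. The block begins with the inner path $\pi$ with probability
$$G_\pi(k)=\lambda_\pi\sum_s W(k,s)\bar h_\pi(s)>0.$$
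It equals $\pi e$ and ends with the draw $k'$ with probability
$$\lambda_{\pi e}\sum_s W(k,s)\,\bar h_{\pi e}(s)\,U_r(s,k').\tag{4}$$
This is positive exactly when $(k,k')\in wu_r$.

In $N'$, give inner edges the probabilities $G_{\pi e}(k)/G_\pi(k)$, and give cut transitions the probabilities (4) divided by $G_\pi(k)$. These again depend on $\pi$ only through its last node and its table. They produce the same path probabilities as the second weighting of $L(B)$. ∎

#### Preserving ties

A test on $N$ cannot see splits. It can imitate one by walking in the region for a long time, at the risk of meeting a cut. The ghosts record this risk.

**Lemma 9.** *If $N$ is tied then $B^+$ is tied.*

*Proof.* Let $T$ be a coin test of size at most $k$ over the skeleton of $B^+$. For $0<\eta<1$ we build a test $T_\eta$ on $N$ that simulates $T$. It plays the actions chosen by $T$ and reports the corresponding edges to $T$, with one exception.

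After an inner edge of an alarm, leading to $z'$, it tosses a fair coin. On heads it reports the inner edge. On tails it runs the $E$-walk for the region of the alarm, keeping track of the position. If the walk meets a cut, it reports the corresponding ghost. At each visit to $z'$, with probability $\eta$, it ends the walk and reports the split. The size of $T_\eta$ is bounded in terms of $k$ and $N$.

The uninterrupted walk almost surely meets a cut or enters a recurrent class. Such a class visits $z'$ infinitely often, always with the same hidden value. As $\eta\to0$, the probability of ending the walk before a cut or a recurrent class is reached tends to zero. Hence, for each state and move of $B^+$, the joint law of the reported edge and the new hidden value converges. By the definition of $B^+$, its limit is positive exactly on the transitions of that state and move. These limits form a fair stationary choice on $B^+$ that does not depend on $T$.

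To pass to the limit over entire runs, first modify $T$ to stop with probability $\zeta>0$ before each step. This at most doubles its size. For fixed $\zeta$, its success probability is a uniformly convergent series of continuous functions of the one-step laws. It therefore converges as $\eta\to0$. Letting $\zeta\to0$ afterwards gives the success probability of $T$ on $B^+$ under the limiting choice.

All the simulating tests have bounded size, so one constant bounds their success ratios on $N_\alpha$ and $N_\beta$. The inequalities survive both limits, and (R) completes the proof. ∎

Every risk recorded by a ghost has already been taken once in the same block. This allows us to remove the ghosts.

**Lemma 10.** *If $L(B^+)$ is tied then $L(B)$ is tied.*

*Proof.* Fix a weighting of $L(B^+)$ in which the ghosts of each state and move have total probability at most $1/2$. This is possible because a move with ghosts has an inner edge, available to every hidden value. Let $\delta>0$ be a lower bound on the probabilities of this weighting.

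Let $T$ be a test of size at most $k$ on $L(B)$. The test $T^+$ on $L(B^+)$ runs $T$ and remembers, for each position move, the control state in which it was last played. On a ghost of a cut $g$ of the position move $\mu$, it continues as $T$ would have continued had $g$ occurred at the last play of $\mu$. Its size is bounded in terms of $k$ and $N$.

The move $\mu$ is in the updated list, so its last play belongs to the current block and may be the present play. The hidden value has not changed since then. Moreover, the ghost has the same relation and target as $g$.

Along a run of $T^+$ we can therefore maintain a *current word* of steps of $T$ on $L(B)$. An ordinary step is appended. A ghost deletes the steps from the last play of $\mu$ onwards and appends the step along $g$.

Only steps of the current block are ever deleted, and that block then ends. Consequently no word is current twice, and every prefix of a current word has been current. The current words converge to a run of $T$ on $L(B)$, which passes exactly when $T^+$ does.

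Let $\nu(h)$ be the probability that the word $h$ is ever current. Let $\rho(h)$ be the probability that it is a prefix of the limit run. Then
$$\tfrac12\nu(h)\leq\rho(h)\leq\nu(h).\tag{5}$$
Indeed, once $h$ is current, only the next alarm can delete part of it, because that alarm empties the list. There a ghost has probability at most $1/2$.

If $y$ is a coin step of probability $P(y)$, then $\nu(hy)=P(y)\nu(h)$. If $y$ is a system step possible after $h$, then $\delta\nu(h)\leq\nu(hy)\leq\nu(h)$. By (5), the conditional probability $\rho(hy)/\rho(h)$ is therefore within a fixed factor of the probability of $y$ when $T$ runs on $L(B)$ with uniform choices. This factor does not depend on $T$.

Proposition 1 and (R) now show that $\Pr(L(B)_\gamma,T)$ and $\Pr(L(B^+)_\gamma,T^+)$ differ by a factor bounded in terms of $k$ and $N$, for both $\gamma=\alpha$ and $\gamma=\beta$. The claim follows. ∎

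*Proof of Lemma 6.* The construction is effective, and Item 3 holds by definition. For $\gamma\in\{\alpha,\beta\}$, Lemmata 2 and 8 give
$$N_\gamma\approx B_\gamma\approx L(B)_\gamma\approx N'_\gamma.$$
If $N$ is tied, then so is $B^+$ by Lemma 9, and hence $L(B^+)$ by Lemmata 8 and 2. Then $L(B)$ is tied by Lemma 10, and $N'$ is tied by Lemmata 8 and 2 again. ∎

### 5.3 From Ties to Testers

**Lemma 11.** *There is an algorithm that runs sequential tests in stages and guesses a process after each stage, with the following guarantee. For every process $p$ and $\delta>0$ there is $j_0$ such that, under every $\delta$-fair scheduler and for all $j\geq j_0$, guess number $j$ is tied with $p$ with probability at least $1-2^{-j}$. Hence almost surely all but finitely many guesses are tied with $p$.*

*Proof.* Enumerate the *candidates* $(p_i,\delta_i)$, where $p_i$ is a process and $\delta_i$ is a positive rational for which $p_i$ has a $\delta_i$-fair scheduler.

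*Separating two candidates.* Suppose that $p_i\not\asymp p_l$. After possibly exchanging them, there are tests of bounded size for which $\Pr(p_l,T)/\Pr(p_i,T)$ is arbitrarily small. By (R), one of these tests has a positive gap between all its success probabilities on candidate $i$ and all those on candidate $l$.

Truncating this test after sufficiently many steps preserves a gap. Indeed, whenever $\mathrm{pass}$ is reachable, it is reached within a bounded number of steps with probability bounded below, uniformly over the schedulers concerned. Late success is therefore uniformly unlikely.

The success probability of the truncated test is a finite linear combination of ready trace probabilities. Approximating the coefficients gives a rational combination $F$ whose values on the two candidates lie on opposite sides of a rational threshold, with a positive rational margin. Such data can be found by exhaustive search, since the extreme values of any finite combination over $\delta$-fair schedulers can be computed by backward induction.

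*Estimating $F$.* For every state $s$ and $X\subseteq A$, inclusion and exclusion give
$$\mathbf 1[\mathrm{init}(s)=X]=\sum_{Y\subseteq X}(-1)^{|Y|}\,\mathbf 1[s\text{ refuses }(A\setminus X)\cup Y].$$
Apply this at each state along a path. Since refused offers do not affect the scheduler, we obtain
$$F=\sum_{r=1}^{m}c_r\Pr(t_r\text{ is passed})$$
for computable rationals $c_r$ and sequential tests $t_r$.

A *trial* resets the box, chooses $r$ uniformly, and runs $t_r$. It scores $mc_r$ on success and $0$ otherwise. If the box is one of the two candidates, then the expected score, conditionally on the entire past, is a value of $F$ for that candidate.

A *duel* averages many trials and is won by the candidate on whose side of the threshold the average falls. The scores are bounded. By the Azuma–Hoeffding inequality, we can therefore compute a number of trials for which a true candidate loses with any prescribed small probability.

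*The stages.* At stage $j$, use Lemma 5 to find all pairs among the first $j$ candidates whose processes are not tied. Hold a duel for each pair, with error at most $2^{-j}/j$. Guess the first of these candidates that loses no duel, or $p_1$ if there is none.

Let $j_0$ be the index of a candidate $(p,\delta')$ with $\delta'\leq\delta$. At a stage $j\geq j_0$, it wins all its duels with probability at least $1-2^{-j}$. In that event every candidate not tied with $p$ loses a duel, so the guess is tied with $p$. The last assertion follows from the Borel–Cantelli lemma. ∎

### 5.4 Consequences for CTL and Process Equivalences

**Corollary 12.**

1. *Bisimilar processes are tied, and tied processes have the same ready traces. Neither converse holds. Acyclic processes are tied exactly when they have the same ready traces.*
2. *For $a\in A$, the formula $\mathsf{EX}(\mathsf{EX}\,a\wedge\mathsf{EX}\,\neg a)$ is not testable.*
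3. *Let $b$ range over propositional formulae. Every Boolean combination of formulae generated by*
$$f::=b\mid\mathsf{EF}\,\mathsf{AG}\,b\mid f\vee f\mid b\wedge f\mid\mathsf{EX}\,f\mid\mathsf E(b\ \mathsf U\ f)$$
*is testable. This includes $\mathsf{AG}\,\mathsf{EF}\,\neg a$, which is not determined by failure traces.*

*Proof.* Bisimilar processes have functional bisimulations to a common quotient, so Lemma 2 applies. Tied processes have the same ready traces because a coin test can follow any given one. The argument of Example 2 proves the claim about acyclic processes.

The acyclic processes $a;(a\ \Box\ a;a)$ and $a;a\ \Box\ a;a;a$ have the same ready traces, so they are tied. Only the first satisfies the formula in Item 2. This proves that item and shows that tied processes need not be bisimilar.

For Item 3, run a weighted process by choosing enabled actions uniformly, looping at deadlocks. Then $f$ holds exactly when the linear-time formula obtained by erasing its path quantifiers has positive probability. For $\mathsf{EF}\,\mathsf{AG}\,b$ this is because a finite Markov chain almost surely enters a bottom component and visits all its states infinitely often. The other cases follow by induction and the Markov property. For linked processes, suitable weightings give the sequence of ready sets the same law. So $f$ is closed under $\approx$, as is any Boolean combination, and Theorem 3 applies.

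Finally, let $p=a;p\ \Box\ a$ and $q=a;q\ \Box\ a\ \Box\ a;d$, where $d=a;d$. They have the same ready traces, and hence the same failure traces. Only $p$ satisfies $\mathsf{AG}\,\mathsf{EF}\,\neg a$, so they are not tied. ∎

## 6 Conclusions

Repeated failure trace testing does not decide all of CTL, but it decides more than failure traces determine. For finite-state black boxes without internal actions, under the fair schedulers of Section 2, Theorem 3 gives the exact boundary. A property that respects ties is decided in the limit using sequential tests alone, with an error probability that eventually falls geometrically from stage to stage. No tester decides any other property, whatever its memory or computing power.

Three questions remain open. First, each application of Lemma 6 can enlarge the system exponentially, so our proof gives no elementary bound for deciding ties. Second, our criterion for a CTL formula to be testable is semantic, and we do not know whether it can be decided from the formula. Third, we have excluded internal actions. Extending the theorem to them would require a treatment of divergence and of the competition between internal and visible steps.
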